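# Monotonicity of optimal dichotomous search in the prior distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object hidden in one of $N$ ordered locations is to be found by left–right queries at minimum expected cost. The known monotonicity theorems describe how the optimal query responds to a change of the interval of uncertainty. We ask how it responds to a change of the prior. We prove that when the prior increases in the likelihood ratio order, the entire leftmost optimal policy moves to the right. The cost may combine an increasing convex function of the number of queries, penalties that grow with the distance between query and object, and travel along the line. Knuth's monotonicity is the special case in which the prior is truncated. For $N\ge5$, no other change of a positive prior has this effect for all such costs. It follows that a likelihood-ratio ordered family of positive priors has only polynomially many leftmost optimal policies. For log-concave priors and translation-invariant costs that can be evaluated in constant time, the computation of an optimal policy drops from $O(N^3)$ to $O(N^2)$ steps, and from $O(LN^2)$ to $O(LN^{3/2})$ when at most $L$ queries are allowed.

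*Keywords.* Dichotomous search, monotone policy, likelihood ratio order, submodularity, optimal binary search tree.

## 1. Introduction

An object lies in one of the locations $1,\dots,N$, and the probability of location $i$ is proportional to $p_i$. A query at $k$ has answer $0$ if the location is at most $k$, and answer $1$ otherwise. The searcher continues until the location is known and wishes to minimize the expected cost. Suppose that, before the search starts, he receives evidence that the object is further to the right than he had believed. Should his queries move to the right?

For a fixed cost per query, Gilbert and Moore [4] solved the search problem in $O(N^3)$ steps. Knuth [11] needed only $O(N^2)$, having shown that the optimal query moves right when an end of the interval of uncertainty does. This property was extended to a limited number of queries by Itai [9] and Wessner [16], and derived from the quadrangle inequality by Yao [17]. Hassin and Henig [6] proved it for a submodular model that includes convex, deviation dependent and travel costs. Further sufficient conditions are due to Hinderer and Stieglitz [7] and Fujiwara and Jacobs [3]; see also the survey [2]. All these results compare restrictions of a single prior. In terms of our question, they treat evidence that excludes some end locations and says nothing about the others. We know of no earlier theorem for more general evidence, even with a fixed cost per query.

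We show that the answer is positive for evidence with a monotone likelihood ratio, and that this condition cannot be weakened. The result is of the kind proved for one-stage decisions by Karlin and Rubin [10] and Athey [1], but their single crossing hypothesis fails here. Our proof embeds the policies in a lattice on which the cost of finding each individual location is submodular.

Several ingredients have precedents. The representation of a policy by dyadic intervals goes back to [4], and the use of lattices follows Topkis [15]. A summation by parts like the one in our last step is used by Quah and Strulovici [14]. Parker and Ram [13] studied a different lattice, of unordered trees, in connection with Huffman codes.

Section 2 states the main theorem and proves its converse. Section 3 describes the models it covers and its computational consequences. The main theorem is proved in Section 4.

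## 2. Properties of optimal policies

We write $[m..n]$ for $\{m,\dots,n\}$. A *prior* is a nonnegative vector whose support is such an interval; it need not be normalized. A *history* is a finite word of answers. A *policy* for $[m..n]$ splits the current interval of uncertainty into two nonempty parts at each query, and stops when one location remains.

When the object is at $i$, two types of costs arise:

- $R_l(i,k)$ for placing the $l$th query at $k$;
- an additional $S(i,k)$ if the answer to this query differs from the preceding answer.

An initial answer $a_0\in\{0,1\}$ is part of the data. Thus a sequence of queries $\kappa=(k_1,\dots,k_r)$, with answers $a_1,\dots,a_r$, costs
$$\gamma_i(\kappa)=\sum_{l=1}^r R_l(i,k_l)+\sum_{l:\,a_l\ne a_{l-1}}S(i,k_l).\tag{1}$$
We call the costs *admissible* if they satisfy the following conditions.

(B1) $R_l(i,k)>0$ and $S(i,k)\ge0$.

(B2) $R_l(i,k)$ is nondecreasing in $l$.

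(B3) $R_l(i,k)$ and $S(i,k)$ are nondecreasing in $k$ for $k\ge i$, and nonincreasing in $k$ for $k<i$.

A *state* $(l,a,m,n)$ records that $l$ queries have been placed, the last answer was $a$, and the interval of uncertainty is $[m..n]$. Let $d^{l,a}(m,n,k)$ be the sum over $i\in[m..n]$ of $p_i$ times the cost of placing the next query at $k$. As in [6], the optimal weighted costs satisfy $G^{l,a}(m,m)=0$ and
$$G^{l,a}(m,n)=\min_{m\le k<n}\{d^{l,a}(m,n,k)+G^{l+1,0}(m,k)+G^{l+1,1}(k+1,n)\}.\tag{2}$$
Let $k^{l,a}(m,n)$ be the smallest minimizer. The policy that always uses it is the *leftmost optimal policy* $T_p$. Every state defines a search problem of the same type, again with admissible costs. Omitting the superscripts, the property studied in [6, 11] can be written as follows.

**Property 2.1.** *$k(m,n)\le k(m',n')$ whenever $m\le m'$ and $n\le n'$.*

Let priors $p$ and $q$ have supports $[m..n]$ and $[m'..n']$. The *likelihood ratio order* $p\le_{\rm lr}q$ means that $m\le m'$, $n\le n'$, and $q_i/p_i$ is nondecreasing on the intersection of the supports. For policies, $T\preceq T'$ means that, after every history at which both place a query, the query of $T$ is at most that of $T'$. In particular this compares their first queries.

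**Theorem 2.2 (Monotonicity in the prior).** *Let the costs be admissible and let $p\le_{\rm lr}q$. Let $T$ be optimal for $p$ and $T'$ optimal for $q$.*

*(a) The optimal policies for $p$ form a distributive lattice under $\preceq$, with least element $T_p$.*

*(b) There are policies $U$, optimal for $p$, and $U'$, optimal for $q$, such that $U\preceq T\preceq U'$ and $U\preceq T'\preceq U'$. Moreover, $T_p\preceq T_q$.*

*(c) If the supports coincide and $q_i/p_i$ is strictly increasing on them, then $T\preceq T'$.*

Property 2.1 is the case of (b) in which $q_i/p_i$ is constant on the intersection of the supports.

**Remark 2.3.** If $R$ is only nonnegative, add a small $\varepsilon>0$ to it. The theorem then applies to those optimal policies that have the smallest expected number of queries.

The next example shows that simply moving probability to the right may move the first query to the left.

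**Example 2.4.** Let $N=4$ and let each query cost $1$. The five policies find the four locations after
$$(1,2,3,3),\quad(1,3,3,2),\quad(2,2,2,2),\quad(2,3,3,1),\quad(3,3,2,1)$$
queries. For $p=(5,2,4,2)$ their weighted costs are $27,27,26,30,31$, so the first query is at $2$. For $q=(5,2,2,4)$ they are $27,25,26,26,29$, so the first query is at $1$.

The arguments of [1, 10] require the cost difference between two ordered decisions to change sign at most once as the location varies. This fails even among optimal policies.

**Example 2.5.** Let $N=6$, with a uniform prior and unit query costs. The policies $T$ and $T'$ that use $(2,3,3,2,3,3)$ and $(3,3,2,3,3,2)$ queries are both optimal, and $T\preceq T'$. The difference is $(1,0,-1,1,0,-1)$.

We now show that the likelihood ratio order is the exact condition.

**Theorem 2.6.** *Let $N\ge5$ and let $p,q$ be positive on $[1..N]$. If $p\le_{\rm lr}q$ fails, there are admissible costs, with $S=0$ and $R_l(i,k)$ independent of $k$, for which every optimal first query for $q$ is smaller than every optimal first query for $p$.*

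**Proof.** Choose $j$ with $q_{j+1}/q_j<p_{j+1}/p_j$. Since $N\ge5$, either $j\le N-3$ or $j\ge3$. Reflecting the line and exchanging $p$ with $q$ turns the second case into the first, so assume $j\le N-3$.

Let $e_i$ be the number of queries, other than $i-1$ and $i$, that a policy uses to find $i$. It differs from the total number of queries by a constant. Call a policy *feasible* if $e_{j+3}\le1$.

If $e_j=0$, the first query is $j-1$ or $j$. If it were $j-1$, answer $1$ would be followed by a query at $j$, giving $e_{j+3}\ge2$. Hence a feasible policy with $e_j=0$ starts at $j$. By the same argument, a feasible policy with $e_{j+1}=0$ starts at $j+1$. In particular, $e_j$ and $e_{j+1}$ cannot both vanish.

Both $(e_j,e_{j+1})=(0,1)$ and $(1,0)$ are feasible. For the first, start at $j$; continue with $j-1$ on the left, and on the right with $j+2$ followed by $j+1$ or $j+3$. For the second, start at $j+1$; continue with $j,j-1$ on the left and with $j+2,j+3$ on the right. Queries at $0$ or $N$ are omitted.

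Choose $\omega$ with $q_{j+1}/q_j<\omega<p_{j+1}/p_j$. Charge $\omega$ per query when the object is at $j$, and $1$ per query when it is at $j+1$. When it is at $j+3$, charge a large $M$ for each query beyond the number that feasibility allows. Finally add a small $\varepsilon$ to every query. These costs are admissible. The optimal pair is $(1,0)$ for $p$ and $(0,1)$ for $q$, so the first queries are $j+1$ and $j$, respectively. □

## 3. Applications

Sums of admissible costs are admissible. The first three models below, all taken from [6], may therefore be combined freely, with Remark 2.3 applying if some queries are free.

**Convex costs and a limited number of queries.** Suppose that finding $i$ after $l$ queries costs $C_{li}$, nondecreasing and convex in $l$. Its increments $R_l(i,k)=C_{li}-C_{l-1,i}$ satisfy (B2) and (B3). A limit of $L$ queries, where $N\le2^L$, is expressed by setting $R_l=M$ for $l>L$, with $M$ sufficiently large.

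**Deviation dependent costs.** Condition (B3) allows any penalty that grows with the distance between the query and the object. The penalties on the two sides may be unrelated, so costs that depend on the direction of the error are included.

**Travel costs** (see also Hu and Wachs [8]). Regard location $i$ as the segment between the points $i-1$ and $i$. Crossing it costs $\tau_i^+\ge0$ rightwards and $\tau_i^-\ge0$ leftwards, prorated for partial crossings. The searcher starts at $0$, in which case $a_0=1$, or at $N$, in which case $a_0=0$.

Following [6], we subtract the unavoidable travel. Choose a point $t_i$ of segment $i$ that is equally expensive to reach from its two ends. A search for $i$ ends at $i-1$ or $i$, so appending a walk to $t_i$ adds a constant. The extended walk consists of the direct trip to $t_i$ and, for each query $k$ at which the answer changes, a round trip between $t_i$ and $k$. Take $S(i,k)$ to be the cost of that round trip. It satisfies (B3).

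**Preliminary observations.** Suppose that the searcher first observes a real signal $x$ with positive likelihood $f(x\mid i)$, where $f(x'\mid i)/f(x\mid i)$ is nondecreasing in $i$ for $x<x'$. Whatever the prior, the posterior increases with $x$ in the likelihood ratio order. Hence the leftmost optimal policy is monotone in $x$. In particular, the first query is determined by comparing $x$ with at most $N-2$ thresholds.

**Parametric families.** Although there are exponentially many policies, few are needed along a family such as $p_ie^{\theta i}$, $\theta\in\mathbb R$.

**Corollary 3.1.** *Let the costs be admissible. A family of positive priors on $[1..N]$ that is totally ordered by $\le_{\rm lr}$ has $O(N^4)$ distinct leftmost optimal policies. The bound is $O(N^3)$ if $R_l$ is independent of $l$, and $1+\binom N3$ for a fixed cost per query.*

**Proof.** Restriction to $[m..n]$ preserves $\le_{\rm lr}$. By Theorem 2.2, each entry $k^{l,a}(m,n)$ is therefore nondecreasing along the family, and changes at most $n-m-1$ times. These entries determine the policy, and $\sum_{m<n}(n-m-1)=\binom N3$. There are $O(N)$ pairs $(l,a)$ in general, two distinct ones in the second case, and one in the third. □

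**Log-concave priors.** Assume that the costs are admissible and *translation invariant*, that is, they depend on $i$ and $k$ only through $k-i$. For geometric priors, Hassin [5] and Hassin and Henig [6] showed that the optimal query advances by at most one when the interval grows by one. Their argument uses the fact that a translated interval carries the same conditional prior. Theorem 2.2 replaces this identity by an inequality, which holds whenever $p$ is positive and $p_{i+1}/p_i$ is nonincreasing. These *log-concave* priors include the binomial, truncated Poisson and discrete normal distributions.

**Lemma 3.2.** *Let $p$ be log-concave and the costs admissible and translation invariant. Fix $l,a$ and $m<n$. If $m'\in\{m,m+1\}$, $n'\in\{n,n+1\}$ and $m'<n'\le N$, then*
$$k(m',n')\in\{k(m,n),\,k(m,n)+1\}.$$

**Proof.** The shifted prior $(p_{i+1})$ is below $(p_i)$ in the likelihood ratio order on any interval $[f..g]$ with $f<g<N$. Theorem 2.2 and translation invariance give $k(f+1,g+1)\le k(f,g)+1$. If $n'=m+1$, then $(m',n')=(m,n)$. Otherwise, by Property 2.1,
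$$k(m,n)\le k(m',n')\le k(m+1,n')\le k(m,n'-1)+1\le k(m,n)+1.\qquad\square$$

**Theorem 3.3.** *Under the assumptions of Lemma 3.2, suppose that each $d^{l,a}(m,n,k)$ can be evaluated in constant time. Then an optimal policy can be computed in $O(N^2)$ time and $O(N)$ working space. If at most $L$ queries are allowed, it can also be computed in $O(LN^{3/2})$ time.*

**Proof.** Let $T^{(n)}$ be the leftmost optimal policy for $[1..n]$, viewed as a tree of states. We construct $T^{(n+1)}$ from $T^{(n)}$. The *neighbors* of a state $(l,a,f,g)$ are the states $(l,a,f',g')$ with $f'\in\{f,f+1\}$, $g'\in\{g,g+1\}$ and $f'\le g'$.

We solve (2) for all neighbors of all nodes of $T^{(n)}$, from the leaves upwards. A neighbor of a leaf has at most two locations and is solved directly. At an internal node with query $k$, Lemma 3.2 leaves only the candidates $k$ and $k+1$ for each neighbor that needs a query. Either candidate, if it splits the neighbor's interval, leads to neighbors of the node's two children. Each node thus takes constant time. The root of $T^{(n+1)}$ is a neighbor of the root of $T^{(n)}$, so $T^{(n+1)}$ can be read off from the top down. One step takes $O(n)$ time and space, proving the first claim.

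Under a limit $L$, states with $l\ge L$ need not be distinguished by their value of $l$. Put $s=\lceil\sqrt N\rceil$. First tabulate all states with at most $s+1$ locations, in order of increasing size. Lemma 3.2 leaves two candidates per entry, so this takes $O(LNs)$ time.

Now run the preceding algorithm, retaining only the root, the nodes with more than $s$ locations, and their children. The neighbors of a retained node with at most $s$ locations are in the table. This suffices both for the upward pass and for reading off the retained part of $T^{(n+1)}$. Each of the at most $L$ levels of internal nodes contains at most $N/s$ nodes with more than $s$ locations. One step therefore takes $O(LN/s)$ time. The total is $O(LNs+LN^2/s)$, and the table supplies the omitted parts of the final policy. □

Constant-time evaluation is obtained from the partial sums of $p_i$ and $ip_i$ whenever $R_l$ and $S$ are affine in $k-i$ on each side. This covers any combination of a convex cost $C_l$, direction dependent costs, absolute deviations and travel at constant rates.

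For such combinations, the best earlier bounds we know for nongeometric log-concave priors are the general ones of [6], namely $O(N^3)$, or $O(LN^2)$ under a limit. If the only cost is the number of queries, the $O(NL\log N)$ algorithm of Larmore and Przytycka [12] is faster and handles every prior, but it does not cover travel or deviation costs.

**Three-way comparisons.** In Knuth's binary search trees the object may also lie at a key. We represent key $k$ by the location $k+\frac12$, which is recognized when $k$ is queried. The policies are the same trees as before. The following result is proved at the end of Section 4; Knuth's objective is the case $R\equiv1$.

**Theorem 3.4.** *Let the $l$th query cost $R_l(x)>0$ when the object is at $x\in\{1,\frac32,2,\dots,N\}$, where $R_l(x)$ is nondecreasing in $l$. Then Theorem 2.2 holds for priors that are positive on all $2N-1$ locations.*

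**Position-dependent costs and parallel search.** Theorem 2.2 does not extend to these two models.

Let queries at $1,2,3$ cost $1,2,5$. For the prior $(5,1,15,0)$, starting at $1$ costs $53$ and starting at $2$ costs $48$. For $(5,1,15,15)$, the five policies of Example 2.4 cost $248,223,228,233,228$, so the first query moves left. (The position-dependent model of [6] does not weight a query's cost by the probability of placing it, and so has a different objective.)

Next allow two simultaneous queries per stage, and minimize the expected number of stages. For $N=5$, two stages suffice, and one maximizes the weight located in the first. The unique optimal first pair is $\{2,3\}$ for the prior $(2,1,4,1,1)$, and $\{1,4\}$ for $(2,1,4,1,3)$. Thus one searcher moves left.

## 4. Proof of the main theorem

Take $R_l=R_{N-1}$ for $l\ge N$, and extend the costs to $k=0$ and $k=N$ by a large constant. This preserves (B1)–(B3) and affects no policy. Of two queries with the same answer for $i$, call one *closer* if it is at least as near to $i$ as the other. By (B3), replacing a query by a closer one does not increase (1).

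Associate a dyadic interval $I(u)$ with every word $u$: the empty word has $[0,1]$, and $I(u0)$, $I(u1)$ are the left and right halves of $I(u)$. Let $\mu(u)$ be its midpoint. A *layout* for $[m..n]$ is a real vector $y=(y_0,\dots,y_N)$ with
$$0=y_0=\dots=y_{m-1}<y_m<\dots<y_n=\dots=y_N=1.$$
A policy $T$ has a layout $y(T)$, in which $y_k=\mu(u)$ if $k$ is queried after history $u$.

**Lemma 4.1.** *If $y(T)\ge y(T')$ coordinatewise, then $T\preceq T'$. The converse holds for policies on the same interval.*

**Proof.** Write $y,y'$ for the two layouts. If $T$ and $T'$ query $k$ and $k'$ after $u$, then $y'_k\le y_k=\mu(u)=y'_{k'}<y'_{k'+1}$, so $k\le k'$.

Conversely, suppose $y_k<y'_k$. Let $z$ be the longest common prefix of the histories after which $T$ and $T'$ query $k$. Then $y_k\le\mu(z)\le y'_k$, with at least one strict inequality. So after $z$ the query of $T$ is at least $k$, that of $T'$ is at most $k$, and they are not both $k$. □

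We now assign costs to all layouts. Fix $i$ with $y_{i-1}<y_i$, and say that a word $v$ *fits* if $I(v)\subseteq[y_{i-1},y_i]$. For a word $u$ put
$$\xi^0(u,y)=\min\{k\ge i:y_k\ge\mu(u)\},\qquad \xi^1(u,y)=\max\{k<i:y_k\le\mu(u)\}.$$
The *record* of $v$ under $y$ is the sequence of queries $\xi^a(u,y)$, where $ua$ runs through the nonempty prefixes of $v$ in order of length. Its answers spell $v$. In a record, each entry is closer than all earlier entries with the same answer.

Let $c_i(y)$ be the minimum of $\gamma_i$ over the records of fitting words. The minimum exists because every entry costs at least a fixed positive amount. For a prior $p$ with support $[m..n]$ and a layout $y$ for $[m..n]$, put
$$E_p(y)=\sum_{i=m}^n p_ic_i(y).$$

**Lemma 4.2.** *The minimizers of $E_p$ are exactly the layouts of the optimal policies for $p$.*

**Proof.** If $y=y(T)$, then $[y_{i-1},y_i]=I(v)$, where $v$ is the history at which $T$ finds $i$. The record of $v$ is the actual sequence of queries, and every other fitting word extends $v$. Thus $E_p(y(T))$ is the weighted cost of $T$. It remains to show that every other layout is strictly worse than some policy.

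First observe that deleting an entry of a record strictly reduces $\gamma_i$. A positive $R$-term disappears, and the remaining $R$-terms do not increase, by (B2). If the deleted entry was not charged an $S$-term, the other $S$-terms are unchanged. If it was charged and the next entry has the same answer, the charge passes to that entry, which is closer. Otherwise the charge disappears and no new one arises. The same argument applies to further deletions.

Given $y$, choose words $v_m,\dots,v_n$ attaining the values $c_i(y)$. Their intervals have disjoint interiors and are ordered from left to right. Form the tree of their prefixes and suppress each node with only one child. The result is a policy $T$. At a surviving internal node $u$ it queries the largest $k$ for which $v_k$ extends $u0$.

Since $v_{k+1}$ extends $u1$, we have $y_{k-1}<\mu(u)<y_{k+1}$. Hence $\xi^0(u,y)\ge k$ for locations $i\le k$, and $\xi^1(u,y)\le k$ for locations $i>k$. The queries of $T$ for any $i$ are therefore obtained from the record of $v_i$ by deleting entries and then replacing entries by closer ones.

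It follows that $E_p(y(T))\le E_p(y)$, with strict inequality if a node was suppressed. If none was, the intervals $I(v_i)$ cover $[0,1]$ and $y=y(T)$. □

**Lemma 4.3.** *If $\tilde y_k\le y_k$ for $k<i$ and $\tilde y_k\ge y_k$ for $k\ge i$, then $c_i(\tilde y)\le c_i(y)$.*

**Proof.** Every word that fits $y$ fits $\tilde y$, and the entries of its record become closer. □

From now on $y$ and $y'$ are layouts for $[m..n]$ and $[m'..n']$, where $m\le m'$ and $n\le n'$. Their coordinatewise maximum $\overline y$ is a layout for $[m..n]$, and their coordinatewise minimum $\underline y$ is a layout for $[m'..n']$. The next lemma is the central step.

**Lemma 4.4.** *For every $i\in[m'..n]$,*
$$c_i(\underline y)+c_i(\overline y)\le c_i(y)+c_i(y').\tag{3}$$

**Proof.** The argument is symmetric in $y$ and $y'$. From the definitions, for $a=0,1$,
$$\xi^a(u,\underline y)=\max\{\xi^a(u,y),\xi^a(u,y')\},\qquad \xi^a(u,\overline y)=\min\{\xi^a(u,y),\xi^a(u,y')\}.\tag{4}$$
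Let $v$ and $v'$ attain $c_i(y)$ and $c_i(y')$. Write $I(v)=[\alpha,\beta]$ and $I(v')=[\alpha',\beta']$, and let $z$ be the longest common prefix of $v$ and $v'$.

We shall choose words $w$ and $w'$ that extend $z$ and fit $\underline y$ and $\overline y$, respectively. By (4), in each of the first $|z|$ positions their two records contain the same pair of entries as the two original records, with the same answers. These positions contribute equally before and after the change, so only later entries need be compared. Up to exchanging $y$ and $y'$, there are two cases.

*Case 1: $\alpha\le\alpha'$ and $\beta\le\beta'$.* Then $w=v$ fits $\underline y$ and $w'=v'$ fits $\overline y$. Let $u$ be a proper prefix of $v$ with $|u|\ge|z|$. Either $z=v'$ and $I(u)\subseteq I(v')$, or $v$ extends $z0$ and $v'$ extends $z1$. In both situations $\mu(u)\le\beta'\le y'_i$, so $\xi^0(u,y')=i$. By (4),
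$$\xi^0(u,\underline y)=\xi^0(u,y),\qquad \xi^1(u,\underline y)\ge\xi^1(u,y).$$
Thus every later entry in the record of $v$ becomes closer. The mirror argument applies to $v'$, and (3) follows.

*Case 2: $\alpha<\alpha'$ and $\beta'<\beta$.* Then $z=v$ and $v'=vs$, where $s$ has $r_0\ge1$ zeros and $r_1\ge1$ ones. Take
$$w=v0^{r_0},\qquad w'=v1^{r_1}.$$
Let $\lambda$ consist of the last $|s|$ entries of the record of $v'$ under $y'$. Let $\lambda^0$ and $\lambda^1$ be its subsequences with answers $0$ and $1$.

Deleting a letter $1$ from a word cannot increase the right endpoint of its interval. Indeed, prefixing a $1$ maps a right endpoint $t$ to $(1+t)/2\ge t$, and prefixing any word acts by an increasing map. Hence $I(w)\subseteq[\alpha,\beta']$, and $w$ fits $\underline y$.

Let $u_j$ be the prefix of $v'$ preceding the $j$th zero of $s$. Since $\mu(u)$ is the right endpoint of $I(u0)$, the same observation gives $\mu(v0^{j-1})\le\mu(u_j)$. Also $\mu(v0^{j-1})\le\beta\le y_i$, so $\xi^0(v0^{j-1},y)=i$. By (4),
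$$\xi^0(v0^{j-1},\underline y)\le\xi^0(u_j,y').$$
So the last $r_0$ entries in the record of $w$ are, term by term, closer than those of $\lambda^0$. Symmetrically, $w'$ fits $\overline y$, and its last $r_1$ entries are closer than those of $\lambda^1$.

It remains to check that $\lambda^0$ and $\lambda^1$, each placed directly after the answers $v$, together cost no more than $\lambda$ placed after $v$. No entry moves to a later position, so by (B2) the $R$-terms do not increase. Let $e$ be the last letter of $v$, or $a_0$ if $v$ is empty. In $\lambda^0$ and $\lambda^1$, only the first entry of $\lambda^{1-e}$ is charged an $S$-term, and this entry is charged in $\lambda$ as well. □

**Proof of Theorem 2.2.** Let $y=y(T)$ and $y'=y(T')$. We first show that
$$\overline y\text{ minimizes }E_p\quad\text{and}\quad\underline y\text{ minimizes }E_q.\tag{5}$$
If $n<m'$, then $y\ge y'$ and (5) is immediate. Otherwise, for $i,j\in[m'..n']$, define
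$$\delta_i=c_i(\underline y)-c_i(y'),\qquad A_j=\sum_{i=m'}^jq_i\delta_i,\qquad h^j=(\underline y_0,\dots,\underline y_j,y'_{j+1},\dots,y'_N).$$
The vector $h^j$ is a layout for $[m'..n']$. By Lemma 4.3, $c_i(h^j)\le c_i(\underline y)$ for $i\le j$, and $c_i(h^j)\le c_i(y')$ for $i>j$. Since $y'$ minimizes $E_q$,
$$0\le E_q(h^j)-E_q(y')\le A_j.\tag{6}$$

Lemma 4.3 also handles the locations outside the common support. For $m\le i<m'$ it gives $c_i(\overline y)\le c_i(y)$, because $y'_k=0$ for $k<i$. For $n<i\le n'$ it gives $\delta_i\le0$, because $y_k=1$ for $k\ge i$.

Put $\rho_j=p_j/q_j$ for $j\in[m'..n]$, and $\rho_{n+1}=0$. This sequence is nonincreasing. Using the optimality of $y$, then (3), summation by parts and (6), we obtain
$$0\le E_p(\overline y)-E_p(y)\le-\sum_{i=m'}^np_i\delta_i=-\sum_{j=m'}^n(\rho_j-\rho_{j+1})A_j\le0.\tag{7}$$
Equality holds throughout, so $\overline y$ minimizes $E_p$. As $\rho_n>0$, also $A_n=0$. Then $E_q(\underline y)-E_q(y')=A_{n'}\le A_n=0$, which proves (5).

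(a) Take $q=p$. By (5), the minimizers of $E_p$ are closed under coordinatewise minimum and maximum. By Lemmas 4.1 and 4.2, the optimal policies form a distributive lattice. Its least element uses the smallest optimal query after every history, since otherwise a change of continuation would produce an optimal policy that is not above it. So the least element is $T_p$.

(b) By (5) and Lemma 4.2, $\overline y=y(U)$ and $\underline y=y(U')$ for optimal policies $U$ and $U'$. Lemma 4.1 gives the stated relations. Taking $T=T_p$ and $T'=T_q$, part (a) forces $U=T_p$, so $T_p\preceq T_q$.

(c) All coefficients $\rho_j-\rho_{j+1}$ in (7) are now positive. Hence every $A_j$ vanishes, and by (6) every $h^j$ minimizes $E_q$. Suppose $y_j<y'_j$ for some $j$, and take the smallest such $j$. Then $h^j$ and $y'$ are layouts of policies and differ only in coordinate $j$.

Thus $[y'_{j-1},y'_{j+1}]$ is cut into two dyadic intervals in two different ways. A sum of two powers of $2$ determines its terms, so the two cuts use the same lengths $t<t'$ in opposite orders. Both $y'_{j-1}$ and $y'_{j-1}+t$ must then be multiples of $t'$, which is impossible. Therefore $y\ge y'$ and $T\preceq T'$. □

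**Proof of Theorem 3.4.** Use only layouts for $[1..N]$ with dyadic rational entries. For integer $i$ define $c_i$ as before, with $S=0$. It now depends only on the length of a shortest fitting word. If $y_k=\mu(u)$, call $|u|$ the *level* of $y_k$, and put
$$c_{k+1/2}(y)=\sum_{l=1}^{|u|+1}R_l(k+\tfrac12).$$
This function of one coordinate satisfies (3) with equality. Let $E_p$ be the weighted sum over all $2N-1$ locations. On layouts of policies it is the true cost.

We verify Lemma 4.2 in this setting. If $y$ is not the layout of a policy, there is a word $u$ such that the interior of $I(u)$ contains an entry of $y$, but $\mu(u)$ is not an entry. Let $y_{i-1}<\mu(u)<y_i$, and let $v$ be a shortest word that fits for $i$. The interval $I(v)$ cannot contain $I(u)$, so $\mu(u)$ is not interior to it. By symmetry, assume $I(v)\subseteq[y_{i-1},\mu(u)]$.

Then $y_i$ is interior to $I(u)$. Otherwise $y_{i-1}$ would be interior to $I(u0)$, and $u1$ would be a fitting word shorter than $v$. Replace $y_i$ by $\mu(u)$. Its level decreases, $v$ still fits, and the interval of location $i+1$ grows. So $E_p$ strictly decreases. The sum of the levels also decreases, so repetition ends at the layout of a policy.

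Finally consider $h^j$ for $0\le j<N$. Locations up to $j+\frac12$ cost the same as under $\underline y$, and locations from $j+\frac32$ onwards cost the same as under $y'$. Location $j+1$ has the interval $[\underline y_j,y'_{j+1}]$, and so costs no more than under either layout. Thus (6) holds for the partial sums ending at both $j+\frac12$ and $j+1$. The summation (7), now taken over all locations, and the rest of the proof are unchanged. □

## References

[1] S. Athey, Monotone comparative statics under uncertainty, Quart. J. Econom. 117 (2002) 187–223.

[2] R. Bruno, R. De Prisco and U. Vaccaro, Old and new results on alphabetic codes, arXiv:2504.05959 (2025).

[3] H. Fujiwara and T. Jacobs, On the Huffman and alphabetic tree problem with general cost functions, Algorithmica 69 (2014) 582–604.

[4] E.N. Gilbert and E.F. Moore, Variable length binary encodings, Bell System Tech. J. 38 (1959) 933–968.

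[5] R. Hassin, A dichotomous search for a geometric random variable, Oper. Res. 32 (1984) 423–439.

[6] R. Hassin and M. Henig, Monotonicity and efficient computation of optimal dichotomous search, Discrete Appl. Math. 46 (1993) 221–234.

[7] K. Hinderer and M. Stieglitz, Isotonicity of minimizers in polychotomous discrete interval search via lattice programming, Math. Methods Oper. Res. 51 (2000) 139–173.

[8] T.C. Hu and M.L. Wachs, Binary search on a tape, SIAM J. Comput. 16 (1987) 573–590.

[9] A. Itai, Optimal alphabetic trees, SIAM J. Comput. 5 (1976) 9–18.

[10] S. Karlin and H. Rubin, The theory of decision procedures for distributions with monotone likelihood ratio, Ann. Math. Statist. 27 (1956) 272–299.

[11] D.E. Knuth, Optimum binary search trees, Acta Inform. 1 (1971) 14–25.

[12] L.L. Larmore and T.M. Przytycka, A fast algorithm for optimum height-limited alphabetic binary trees, SIAM J. Comput. 23 (1994) 1283–1312.

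[13] D.S. Parker and P. Ram, The construction of Huffman codes is a submodular ("convex") optimization problem over a lattice of binary trees, SIAM J. Comput. 28 (1999) 1875–1905.

[14] J.K.-H. Quah and B. Strulovici, Comparative statics, informativeness, and the interval dominance order, Econometrica 77 (2009) 1949–1992.

[15] D. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.

[16] R.L. Wessner, Optimal alphabetic search trees with restricted maximal height, Inform. Process. Lett. 4 (1976) 90–94.

[17] F.F. Yao, Efficient dynamic programming using quadrangle inequalities, in: Proceedings 12th Annual ACM Symposium on the Theory of Computing (1980) 429–435.
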